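# On the Complexity of Graph Reconstruction: Fast Learning Rates versus Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In *graph reconstruction*, one learns to predict edges from node features, given all pairs of a training graph with $n$ nodes. By a result of Papa, Clémençon and Bellet (2016), empirical risk minimization has excess risk $O(q^2\log n/n)$ whenever a Mahalanobis threshold rule in dimension $q$ is Bayes optimal. We prove that polynomial-time learners cannot match this guarantee if Learning with Errors (LWE) is hard. Under a subexponential LWE assumption, they attain *no polynomial rate at all*. Each has excess risk at least $n^{-o(1)}$ on some distribution where $q$ is polylogarithmic in $n$ and the edges of a Mahalanobis graph are flipped independently, with probabilities in an interval of length $1/\log n$. Under a polynomial LWE assumption, we also find the best exponent of efficient learners on a simpler family of "anchored" graphs in dimension at most $n^{1/4}$: it equals $1/2$, already for metrics of rank one.

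## 1 Introduction

Label noise creates two difficulties in binary classification. Statistically, it slows learning down to the rate $1/\sqrt n$ unless a margin condition holds. Computationally, it makes a Bayes optimal halfspace hard to approach, even under such a condition (Diakonikolas et al., 2022).

In graph reconstruction, formulated by Biau and Bleakley (2006), the first difficulty disappears. Each node takes part in $n-1$ labeled pairs, and the noise averages out. Papa et al. (2016) used this to improve the rate of *Empirical Risk Minimization* (ERM) from $1/\sqrt n$ to $\log n/n$, with no margin condition. To handle large graphs, they proposed sampling pairs, and they learned Mahalanobis metrics with a convex surrogate loss. It is natural to hope that averaging removes the computational difficulty as well. Indeed, the direct embedding of a classification problem with bounded noise into a graph can be solved at the fast rate by linear programming (Section 4).

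We establish two limits on any such improvement, for the class of rules used by Papa et al. Both are worst-case over the distribution, and both allow the learner to output a rule outside the class.

**No polynomial rate.** Under subexponential LWE, every efficient learner has excess risk at least $n^{-o(1)}$ on an instance where ERM achieves $\mathrm{polylog}(n)/n$. The noise is independent across pairs and almost constant. The main ingredient is an encoding of node parameters that has a linear decoder and fails in an all-or-nothing way.

**An exact exponent.** On anchored graphs of dimension at most $n^{1/4}$, averaging gives the rate $1/\sqrt n$ in polynomial time, up to logarithms. Under polynomial LWE, this exponent cannot be improved. On this family, efficient learners are thus confined to the rate of Biau and Bleakley.

Section 2 gives the setting and reviews earlier work. Sections 3 and 4 present the two results, and Section 5 concludes. Complete proofs are in the Supplementary Material.

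## 2 Background and Preliminaries

We first fix the statistical and computational models, and then discuss the closest results.

### 2.1 A Probabilistic and Computational Setup

The features $X_1,\dots,X_n$ are i.i.d. with law $\mu$ on $\mathbb Z^q$. Given the features, the edges $e_{i,j}$, $i<j$, are independent with laws $Ber(\eta(X_i,X_j))$, where $\eta$ is symmetric. A rule $g$ has risk $\mathcal R(g)=\mathbb P\{g(X_1,X_2)\ne e_{1,2}\}$ and excess risk
$$\Lambda(g)=\mathcal R(g)-\mathcal R(g^*)=\mathbb E\big[|2\eta-1|\,\mathbb I\{g\neq g^*\}\big],\qquad g^*=\mathbb I\{\eta>1/2\}.$$
The Mahalanobis rules are
$$g_M(x,x')=\mathbb I\{D_M(x,x')\le 1\},\qquad D_M(x,x')=(x-x')^TM(x-x'),\qquad M\succeq0 .$$
The distribution $(\mu,\eta)$ is *well specified* if $\Lambda(g_M)=0$ for some $M\succeq 0$.

A *random circuit of size $S$* is a Boolean circuit of size at most $S$, drawn from an arbitrary law independently of its input. A *test* is a random circuit with one output bit. Its *advantage* between two laws is the absolute difference of its acceptance probabilities. Any variable independent of the input can be wired into a random circuit. In particular, a Markov kernel with $m$ possible inputs, on strings of $b$ bits, is realized exactly by a random table of size $O(mb)$.

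A *learner* receives a training graph and two feature vectors $x,x'$, and returns a bit $\widehat g_n(x,x')$. It is *efficient* if it is computed by random circuits of polynomial size. This covers every randomized polynomial-time algorithm whose output rule can be evaluated in polynomial time.

### 2.2 Hardness Assumptions

Some assumption is needed: if $\mathsf P=\mathsf{NP}$, then ERM over symmetric matrices runs in polynomial time. We use LWE (Regev, 2009) in its usual short-secret form (Applebaum et al., 2009).

Let $\chi_k$ be the law on $\{-k^2,\dots,k^2\}$ with $\chi_k(j)\propto\exp(-\pi j^2/k^2)$. We only use its support and the bound $\chi_k(0)\ge 1/(3k^2)$. An *LWE sample* with secret $s\in\mathbb Z^k$ and modulus $Q$ is a pair $(a,\langle a,s\rangle+\zeta \bmod Q)$, where $a$ is uniform on $\mathbb Z_Q^k$ and $\zeta\sim\chi_k$ is independent of $a$.

We say that $\mathrm{LWE}(k,Q)$ is *$T$-hard* if no circuit of size $T$ has advantage above $1/T$ between independent samples sharing a secret $s\sim\chi_k^{\otimes k}$ and independent uniform elements of $\mathbb Z_Q^{k+1}$. By averaging, the same then holds for tests.

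**Assumption 1** (POLYNOMIAL LWE) *For every $c$, $\mathrm{LWE}(k,Q)$ is $k^c$-hard for all large $k$ and all primes $Q\in[k^5,2k^5]$.*

**Assumption 2** (SUBEXPONENTIAL LWE) *There are $\alpha\in(1/2,1)$ and $\beta\in(0,\alpha]$ such that $\mathrm{LWE}(k,Q)$ is $2^{k^\alpha}$-hard for all large $k$ and all primes $Q\in[k^5,2^{k^\beta}]$.*

Known attacks are consistent with Assumption 2 whenever $\alpha+\beta<1$.

### 2.3 Related Results

The rules $g_M$ have VC-dimension at most $q^2+1$. Theorem 1 of Papa et al. (2016) therefore gives, on every well-specified distribution,
$$\mathbb E\,\Lambda(\widehat g_n^{\,\mathrm{ERM}})\le Cq^2\log n/n. \tag{1}$$
Later work studies the sampling of pairs (Vogel et al., 2018; Davy et al., 2026) and statistical learnability for more general classes (Coregliano and Malliaris, 2024). Baldin and Berthet (2018) prove a computational lower bound for link prediction in a sparse logistic model. Their gap concerns how the estimation error depends on the sparsity.

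The closest work is that of Diakonikolas et al. (2022), who show that learning halfspaces with Massart noise is hard under subexponential LWE. They assume every exponent $\alpha<1$, for polynomial moduli. We need one exponent above $1/2$, but larger moduli. Related reductions cover agnostic and reliable learning (Tiegel, 2023; Huang and Juba, 2026).

These reductions concern independent examples, and use fresh hard samples for each label. A graph requires order $n^2$ conditionally independent labels on only $n$ feature vectors. Reusing one sample for all edges at a node makes its error persist across those edges, which destroys the Bayes optimality of the target rule. Section 3 overcomes this obstacle.

## 3 Efficient Reconstruction Can Be Very Slow!

Our main result concerns a slight perturbation of the noise model in the experiments of Papa et al., where each pair is flipped with a fixed probability $p$.

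**Theorem 1** (NO POLYNOMIAL RATE) *Suppose that Assumption 2 holds. Fix $p\in[0,1/2)$ and $\gamma\in(1/(2\alpha),1)$. There is a constant $C$ with the following property. For every efficient learner and all large $n$, there are a distribution $(\mu,\eta)$ with features in $\{-n,\dots,n\}^q$, $q\le(\log n)^C$, and a matrix $M\succ0$ such that*
$$\eta=1-p\ \text{ where } g_M=1,\qquad p\le\eta\le p+\frac1{\log n}\ \text{ where } g_M=0,$$
*and*
$$\mathbb E\,\Lambda(\widehat g_n)\ \ge\ \exp\big(-(\log n)^\gamma\big).$$

These distributions are well specified, so ERM achieves $\mathrm{polylog}(n)/n$ on them by (1).

**Remark 1** (ON THE NOISE) *If the flip probability is exactly $p$, disjoint pairs of nodes are independent examples of a halfspace with random classification noise. The algorithm of Blum et al. (1998) then gives a polynomial rate. Letting the flip probability vary by $1/\log n$ destroys every such rate.*

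**Remark 2** (ON SAMPLING AND SURROGATES) *The learner may read the whole graph. The bound thus applies to every efficient combination of a sampling design and a surrogate loss. It concerns the reconstruction risk, and does not rule out fast rates for a surrogate risk.*

We now describe the construction. Nodes are of two kinds, left and right. The edges from a left node to the right nodes form its *row*. The first lemma builds a single row that contains a hyperplane and looks random.

Let $k=r\ell$, let $Q\in[k^5,2k^5]$ be prime, and set $P=Q^\ell$, $N=2k^2P$ and $\mathcal Y=\{-N,\dots,N\}^r$. Pack $u\in\{-k^2,\dots,k^2\}^{r\times\ell}$ into $r$ integers by
$$v(u)_i=\sum_{h=0}^{\ell-1}u_{i,h}Q^h .$$
Since $2k^2<Q$, this map is injective and $\|v(u)\|_\infty<P$.

**Lemma 2** (NOISY HYPERPLANES) *For large $k$, there are a law $\nu$ on $\mathcal Y$, a number $p_0\le1/k$ and functions $\phi_u:\mathcal Y\to[0,1]$ with the following properties, where $C$ is universal.*

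*(i) $\phi_u(y)=1$ if $\langle v(u),y\rangle=0$, and $\phi_u(y)\le1/k$ otherwise. The first case has $\nu$-probability at least $(kP)^{-3}$. A random circuit of size $k^C$ generates a $Ber(\phi_u(y))$ bit from $y$.*

*(ii) Consider a test of size $S$ on $n$ independent pairs $(y_j,\xi_j)$ with $y_j\sim\nu$. Let $\Delta(u)$ be its advantage between the cases $\xi_j\sim Ber(\phi_u(y_j))$ and $\xi_j\sim Ber(p_0)$, given $y_j$. If $\mathrm{LWE}(k,Q)$ is $T$-hard and $2S+nPk^C\le T$, then*
$$\mathbb E_{u\sim\chi_k^{\otimes k}}\,\Delta(u)\le\sqrt{3(1/T+4ne^{-k})}.$$

This is an arithmetic variant of the rejection sampling of Diakonikolas et al. (2022). The packing follows the modulus–dimension trade-off of Brakerski et al. (2013). Part (ii) uses the "double-run" argument described by Dodis and Yu (2013).

With an independent $u$ for each row, the whole matrix looks random, as for the synthesizers of Naor and Reingold (1999). However, a single Mahalanobis rule must predict all rows. We therefore want $v(u)$ to be a secret linear function of the node's features, while staying hidden from the learner. A linear decoder that always works cannot provide this secrecy. Ours works only occasionally, and when it fails, even the holder of the secret learns very little.

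Let $K\ge2$ and $d\geq 1$, and set $W=K^3P$, $I=\{1,\dots,P\}^d$ and $J=\{-W,\dots,W\}^d$. View $Z\in I^K$ as a $d\times K$ matrix. Let $Q'>2W$ be a prime with $|I|/(2K^2)\le Q'\le|I|/K^2$.

**Lemma 3** (ALL-OR-NOTHING DECODING) *There is a random circuit of size $Q'(Kd\log W)^{O(1)}$, mapping $\mathbb Z_{Q'}^{K+1}$ to pairs $(Z,w)\in I^K\times J$, such that:*

*(i) On an LWE sample with any secret $s\in\{-K^2,\dots,K^2\}^K$,*
$$\mathbb P\{w=Zs\}\ge\frac{(3K^3)^{-d}}{150K^4},$$
*and each pair $(Z,w)$ with $w\ne Zs$ has probability at most $2/(|I|^K|J|)$.*

*(ii) On a uniform input, every pair has probability at most $2/(|I|^K|J|)$.*

This behavior resembles the oblivious transfer of Rabin (1981). The point here is that decoding is linear over the reals, with no modular reduction.

To combine the lemmas, fix $\kappa\in(1/(2\alpha),\gamma)$ and take
$$r=\ell=\lceil(\log n)^\kappa\rceil,\qquad k=r^2,\qquad d=2r,\qquad K=r^{\lceil3/\beta\rceil}. \tag{2}$$
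The primes $Q$ and $Q'$ exist for large $n$ by Bertrand's postulate. Decoding succeeds with probability $\exp(-O(r\log r))=n^{-o(1)}$. By contrast, a row resists tests of size $2^{\Omega(r^{2\alpha})}=n^{\omega(1)}$. Packing is what separates these two scales.

For a secret $s\in\{-K^2,\dots,K^2\}^K$, define a distribution $\mathcal L_s$ as follows. Each node is left or right with probability $1/2$.

- A right node has *descriptor* $y\sim\nu$.
- A left node draws $(Z,w)$ by Lemma 3 from a fresh LWE sample with secret $s$, and independently draws $u\sim\chi_k^{\otimes k}$. Its descriptor is $(Z,c)$, where $c=w+(0,v(u))\in\mathbb Z^{2r}$.

Nodes on the same side are always connected. For a cross pair, write $c-Zs=(\sigma_0,\sigma_1)\in\mathbb Z^r\times\mathbb Z^r$ and set
$$\eta=\begin{cases}p_0&\text{if }\sigma_0\ne0,\\ \phi_{u'}(y)&\text{if }\sigma_0=0\text{ and }\sigma_1=v(u')\text{ for some }u',\\ \mathbb I\{\langle\sigma_1,y\rangle=0\}&\text{otherwise.}\end{cases}\tag{3}$$
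Let $g_s$ equal $1$ on same-side pairs and $\mathbb I\{\sigma_0=0,\ \langle\sigma_1,y\rangle=0\}$ on cross pairs. Then $\eta=1$ where $g_s=1$, and $\eta\le1/k\le1/\log n$ elsewhere. The features are obtained from the descriptors by the next lemma.

**Lemma 4** (METRIC REPRESENTATION) *There is an injective map from descriptors to $\mathbb Z^q$ under which every $g_s$ is a Mahalanobis rule with a positive definite matrix. Here $q=r^{O(1)}$, the entries are bounded by $2^{O(r\log r)}$, and the map is independent of $s$ and has circuits of size $r^{O(1)}$.*

Let $G$ be the graph on $n+2$ nodes, with its features, drawn from $\mathcal L_s$ for $s\sim\chi_K^{\otimes K}$. Define $G_\emptyset$ in the same way with two changes: Lemma 3 receives uniform inputs, and the cross edges are i.i.d. $Ber(p_0)$, independent of the features.

**Lemma 5** (PSEUDORANDOMNESS) *Under Assumption 2, tests of size polynomial in $n$ have advantage $n^{-\omega(1)}$ between $G$ and $G_\emptyset$.*

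In $G_\emptyset$, nothing beats predicting that all cross edges are absent. In $G$, this prediction has excess risk $n^{-o(1)}$. Theorem 1 follows by using the learner as a test.

## 4 An Exact Exponent for Anchored Graphs

Call a distribution *anchored* if $\mu\{0\}=1/2$ and $\eta(x,x')=1/2$ unless exactly one of $x,x'$ is zero. Nodes with feature $0$ are *anchors*. This is the direct embedding of classification into graph reconstruction: each anchor supplies a fresh label for each non-anchor node.

**Theorem 6** (THE EXPONENT ONE HALF)

*(i) There is a polynomial-time learner that satisfies, on every well-specified anchored distribution,*
$$\mathbb E\,\Lambda(\widehat g_n)\le C\Big(\frac{q^2\log n}{n}+\sqrt{\frac{\log n}{n}}\Big),$$
*where $C$ is universal. The second term can be dropped if $|2\eta(x,0)-1|>8\sqrt{\log n/n}$ for all $x\neq0$.*

*(ii) Suppose that Assumption 1 holds and fix $\gamma\in(0,1)$. For every efficient learner and all large $n$, there is an anchored distribution with features in $\{-n^4,\dots,n^4\}^q$, $q\le n^\gamma$, such that $\Lambda(g_M)=0$ for some $M\succeq0$ of rank at most one, and*
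$$\mathbb E\,\Lambda(\widehat g_n)\ge n^{-1/2-\gamma}.$$

Fix $\epsilon\in(0,1/4]$ and consider well-specified anchored distributions with $q\le n^\epsilon$. Under Assumption 1, the best exponent of efficient learners on this family is exactly $1/2$, whereas ERM achieves $n^{-1+2\epsilon}\log n$.

The last sentence of part (i) also shows why hardness for independent examples does not transfer directly. When the noise is bounded away from $1/2$, its direct embedding is learned efficiently at the fast rate.

## 5 Conclusion

Observing all pairs of a graph removes the statistical cost of label noise. Under LWE, it does not remove the computational cost: the guarantee (1) has no polynomial-time counterpart, and under Assumption 2 this remains true for any positive power of $n$ in the denominator. Our hard feature distributions are specially constructed, so the results leave room for efficient methods on regular ones, such as Gaussians. Two questions remain open here. Does polynomial LWE suffice to exclude every polynomial rate? Can a constant excess risk be forced?

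---

# Supplementary Material

## A Technical Proofs

### A.1 Proof of Lemma 2

Write $\{x\}$ for the fractional part of a real number $x$, and $\|x\|$ for its distance to $\mathbb Z$. Set $L=kP$, so that $N=2kL$, and set $\tau=2k^3/Q$. Let $\nu$ be the law of $y'-y''$, where $y',y''$ are independent and uniform on $\{1,\dots,N\}^r$.

Draw a uniform prime $m\in[L,2L]$, a uniform $t\in\{1,\dots,m-1\}$, and an independent $\zeta\sim\chi_k$. Given $y$, define
$$a_{i,h}=\big\lfloor Q\{Q^hty_i/m\}\big\rfloor,\qquad b=\langle a,u\rangle+\zeta \bmod Q,\qquad \xi=\mathbb I\{\|b/Q\|\le\tau\}.$$
Let $\phi_u(y)=\mathbb P\{\xi=1\}$ and $p_0=(4k^3+1)/Q$. Once $(u,m,t,\zeta)$ is wired in, computing $\xi$ from $y$ takes size $k^{O(1)}$.

**Part (i).** Put $z=\langle v(u),y\rangle$. Each rounding error is less than $1$, and $\|u\|_1+|\zeta|\le2k^3$. Hence
$$\|b/Q-tz/m\|\le\tau .$$
If $z=0$, this gives $\xi=1$.

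Suppose that $z\ne0$. Since $|z|\le rPN<L^3$, at most two primes in $[L,2L]$ divide $z$. As $L\ge k^6$, Chebyshev's estimates show that this interval contains at least $k^2$ primes for large $k$. If $m\nmid z$, then $tz$ is uniform on the nonzero residues modulo $m$. The event $\xi=1$ requires $\|tz/m\|\le2\tau$, which then has probability at most $4\tau m/(m-1)\le8\tau$. Thus
$$\phi_u(y)\le2/k^2+16/k^2\le1/k .$$

Finally, $\langle v(u),y'\rangle$ takes at most $rPN<L^3$ values. By Cauchy–Schwarz, it equals the independent copy $\langle v(u),y''\rangle$ with probability at least $L^{-3}$.

**Part (ii).** We convert LWE samples into pairs $(y,\xi)$. Fix $(m,t)$ and let $y\sim\nu$. The vectors $a_i=(a_{i,h})_h$ are independent, and $a_i$ lists the first $\ell$ base-$Q$ digits of $\{ty_i/m\}$. Each of its $P$ values arises from at most $m/P+1$ residues of $y_i$. Conditioning on $y''$ shows that each residue has probability at most $1/m+1/N$. Therefore the density $\omega$ of $a_i$ with respect to the uniform law satisfies
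$$\omega\le(1+P/m)(1+m/N)\le(1+1/k)^2 .$$

To produce one pair, draw a fresh $(m,t)$ and scan $8k$ fresh input samples $(a,b)$. Accept each with probability $\prod_{i\le r}\big(\omega(a_i)/(1+1/k)^2\big)$. For the first accepted sample, draw $y$ from its conditional law given $(a,m,t)$, and output $(y,\mathbb I\{\|b/Q\|\le\tau\})$.

The overall acceptance probability is $(1+1/k)^{-2r}>1/8$, whatever $(m,t)$ is. So the scan fails with probability at most $e^{-k}$. Given success, $y$ has law $\nu$ and is independent of $(m,t)$ and of the LWE error. Given $y$, the output bit is thus $Ber(\phi_u(y))$ for LWE inputs with secret $u$, and $Ber(p_0)$ for uniform inputs. Both random steps factor over $i\le r$ into kernels with $P$ inputs, so the conversion has size $Pk^{O(1)}$.

Let $\psi(u)$ and $\psi_0$ be the acceptance probabilities of the given test in the two cases, and put $\varepsilon=1/T+4ne^{-k}$. Running the test on converted samples gives $|\mathbb E\psi(u)-\psi_0|\le\varepsilon$. Running two independent copies on separate samples, and accepting if both accept, gives $|\mathbb E\psi(u)^2-\psi_0^2|\le\varepsilon$. Hence
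$$\mathbb E\Delta(u)^2=\big(\mathbb E\psi(u)^2-\psi_0^2\big)-2\psi_0\big(\mathbb E\psi(u)-\psi_0\big)\le3\varepsilon,$$
and Cauchy–Schwarz concludes. $\square$

### A.2 Proof of Lemma 3

Draw $t$ uniformly from $\mathbb Z_{Q'}^d$. For $A\in\{I,J\}$ and $x\in A$, set
$$\lambda_t^A(x)=\frac{Q'}{|A|}\,\#\{x'\in A:\langle t,x'\rangle\equiv\langle t,x\rangle \bmod Q'\},\qquad \theta_t^A(x)=\min\{1,1/\lambda^A_t(x)\}.$$
To *lift* a residue $a$ to $A$, output each $x\in A$ satisfying $\langle t,x\rangle\equiv a$ with probability $Q'\theta_t^A(x)/|A|$. These probabilities sum to at most $1$, and the lift fails with the remaining probability.

On input $(a,b)$, lift $a_1,\dots,a_K$ to columns $Z_1,\dots,Z_K\in I$, and lift $b$ to $w\in J$, independently given $t$. If any lift fails, output a uniform element of $I^K\times J$. With $t$ wired in, each lift is a table with $Q'$ entries, which gives the size bound.

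**Upper bounds.** Put $\Theta_t(Z,w)=\theta_t^J(w)\prod_{l\le K}\theta_t^I(Z_l)$, and regard $\chi_K$ as a law modulo $Q'$. On an LWE input, the probability that no lift fails and the output is $(Z,w)$ equals
$$\frac1{|I|^K|J|}\ \mathbb E_t\big[Q'\chi_K(\langle t,w-Zs\rangle)\,\Theta_t(Z,w)\big]. \tag{4}$$
We always have $Zs\in J$. If $w\neq Zs$, then $w-Zs$ is nonzero modulo $Q'$, because $Q'>2W$. So $\langle t,w-Zs\rangle$ is uniform, and the expectation in (4) is at most $1$. On a uniform input, the factor $Q'\chi_K(\cdot)$ is replaced by $1$, and the same bound holds for all pairs. Failed lifts add at most $1/(|I|^K|J|)$ to each probability. This proves both upper bounds.

**Lower bound.** Summing (4) over the pairs $(Z,Zs)$ gives
$$\mathbb P\{w=Zs\}\ge\frac{Q'\chi_K(0)}{|J|}\ \mathbb E\,\Theta_t(Z,Zs),$$
where $Z$ is now uniform on $I^K$ and independent of $t$.

Two distinct points of $A$ have the same inner product with $t$ with probability $1/Q'$. Hence $\mathbb E_t\lambda_t^A(x)\le1+Q'/|A|$ for each $x\in A$. In particular,
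$$\mathbb E[-\log\theta_t^J(Zs)]\le\mathbb E\lambda_t^J(Zs)\le2 .$$

For the columns, let $x$ be uniform on $I$ and write $\lambda=\lambda_t^I(x)$. Given $t$, the mean of $1/\lambda$ is the number of residues attained by $\langle t,\cdot\rangle$ on $I$, divided by $Q'$. It is therefore at most $1$. The inequality $(\log\lambda)^2\le\lambda+1/\lambda-2$ now yields
$$\mathbb E(\log\lambda)^2\le Q'/|I|\le K^{-2},\qquad\text{so}\qquad \mathbb E[-\log\theta_t^I(x)]\le1/K .$$
By Jensen's inequality, $\mathbb E\,\Theta_t(Z,Zs)\ge e^{-3}$. The claim follows from $Q'\ge|I|/(2K^2)$, $|J|\le(3K^3)^d|I|$, $\chi_K(0)\ge1/(3K^2)$ and $6e^3<150$. $\square$

### A.3 Proof of Lemma 4

Regard a left descriptor as a vector $x=(Z,c)$. Start from the vectors $(1,x)\otimes(1,x)$ and $(1,y)\otimes(1,y)$. Let $H_0=2^{O(r\log r)}$ be an integer bounding their squared norms over all descriptors.

Every power of two is a square or a sum of two equal squares. Using the binary expansion of the deficit, we can therefore append $O(\log H_0)$ integer coordinates that make each squared norm exactly $H_0$. Append one more coordinate equal to $H_0$, and call the results $\Phi(x)$ and $\Psi(y)$. Both have squared norm $H=H_0+H_0^2$. The features are $(\Phi(x),0)$ for left nodes and $(0,\Psi(y))$ for right nodes. This map is injective and has the stated complexity.

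On a cross pair, $g_s=1$ exactly when
$$F_s(x,y)=\|\sigma_0\|_2^2+\langle\sigma_1,y\rangle^2-\tfrac12\le0 .$$
The polynomial $F_s$ has degree at most two in each of $x$ and $y$. A positive multiple of it therefore equals $\Phi(x)^TA_s\Psi(y)$, for a matrix $A_s$ of operator norm less than $1$. Set
$$M_s=\frac1{2H}\begin{pmatrix}\mathrm{Id}&-A_s\\-A_s^T&\mathrm{Id}\end{pmatrix}\succ0 .$$
On cross pairs, $D_{M_s}=1+\Phi^TA_s\Psi/H$, which is at most $1$ exactly when $g_s=1$. On same-side pairs the constant coordinate cancels, so $D_{M_s}\le4H_0/(2H)\le1$. $\square$

### A.4 Proof of Lemma 5

Call a quantity *negligible* if it is $n^{-\omega(1)}$. By (2), $P$ and $2^d$ are $n^{o(1)}$. Since $2\alpha\kappa>1$, both $2^{-k^\alpha}$ and $e^{-k}$ are negligible. Lemma 2(ii) therefore gives:

$(\ast)$ $\mathbb E_u\Delta(u)$ is negligible, uniformly over tests of any fixed polynomial size on at most $n+2$ pairs.

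Fix a test $\mathcal T$ of polynomial size and condition on the sides of the nodes. Let $(Z_i,w_i,u_i,c_i)$ be the variables of left node $i$. We pass from $G$ to $G_\emptyset$ through the following graphs.

| Graph | Inputs of Lemma 3 | Edge probabilities in row $i$ |
|---|---|---|
| $G$ | LWE | given by (3) |
| $G_1$ | LWE | $\phi_{u_i}$ if $w_i=Z_is$, otherwise $p_0$ |
| $G_2$ | LWE | $\phi_{u_i}$ |
| $G_3$ | uniform | $\phi_{u_i}$ |
| $G_\emptyset$ | uniform | $p_0$ |

**From $G$ to $G_1$.** The two prescriptions for row $i$ agree unless $w_i\neq Z_is$ while the first $r$ coordinates of these vectors coincide. By Lemma 3(i), this happens with probability at most $2(2W+1)^{-r}\le2Q^{-k}$. A union bound over $i$ shows that the total variation distance is negligible.

**From $G_1$ to $G_2$.** Change the prescription one row at a time. The change in row $i$ matters only on the event $E_i=\{w_i\ne Z_is\}$.

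For fixed $(s,Z,c)$, define a test on pairs $(y_j,\xi_j)$ indexed by the right nodes. It gives right node $j$ the descriptor $y_j$. It gives node $i$ the descriptor $(Z,c)$ and the row $(\xi_j)_j$. It draws the other left nodes with secret $s$, generates their rows by their current prescriptions, and runs $\mathcal T$ on the resulting graph.

The variables of the other left nodes can be wired in. So this test has polynomial size, by Lemmas 2(i) and 4. Denote its advantage in Lemma 2(ii) by $\Delta_{s,Z,c}(u)$. The nodes are independent given $s$, so changing row $i$ alters the acceptance probability of $\mathcal T$ by at most
$$\mathbb E\big[\mathbb I_{E_i}\,\Delta_{s,Z_i,c_i}(u_i)\big]. \tag{5}$$

The pair $(c_i,u_i)$ determines $w_i$. By Lemma 3(i),
$$\mathbb P\{E_i,\ Z_i=Z,\ c_i=c,\ u_i=u\mid s\}\le\frac{2\,\chi_k^{\otimes k}(u)}{|I|^K|J|}.$$
There are at most $(4W+1)^d\le2^d|J|$ values of $c$. Thus (5) is at most
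$$2^{d+1}\max_{s,Z,c}\ \mathbb E_u\Delta_{s,Z,c}(u).$$
This is negligible by $(\ast)$, and remains so after summing over the rows.

**From $G_2$ to $G_3$.** These graphs are produced from at most $n+2$ input samples by the same random circuit, which does not use $s$. Together with $\mathcal T$, it has size $n^{O(1)}Q'=2^{O(r^2\log r)}$. For large $n$, this is below $2^{r^3}\le2^{K^\alpha}$. Moreover, $K^5\le Q'\le2^{r^3}\le2^{K^\beta}$. Assumption 2 bounds the advantage by $2^{-r^3}$, which is negligible.

**From $G_3$ to $G_\emptyset$.** Repeat the row-by-row argument, with $E_i$ the whole probability space and Lemma 3(ii) in place of Lemma 3(i). $\square$

### A.5 Proof of Theorem 1

Both lower bounds use the following standard observation.

**Lemma 7** *Let $G$ be a graph on $n+2$ nodes, drawn from a randomly chosen distribution $(\mu,\eta)$. Let $G'$ be another random graph with features on $n+2$ nodes, and let $g_0$ be a fixed rule with circuits of polynomial size. Suppose that in $G'$, the bit $g_0(X_{n+1},X_{n+2})$ is a most likely value of $e_{n+1,n+2}$, given all features and the edges among the first $n$ nodes. Suppose also that tests of any fixed polynomial size have advantage $O(n^{-2})$ between $G$ and $G'$. Then every efficient learner satisfies*
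$$\mathbb E\,\Lambda(\widehat g_n)\ge\mathbb E\,\Lambda(g_0)-O(n^{-2}),$$
*where the expectations include the choice of $(\mu,\eta)$.*

*Proof.* One test trains the learner on the first $n$ nodes and accepts if it errs on the last pair. Another accepts if $g_0$ errs on that pair. On $G'$, the first accepts at least as often as the second. On $G$, their acceptance probabilities are $\mathbb E\mathcal R(\widehat g_n)$ and $\mathbb E\mathcal R(g_0)$. Hence $\mathbb E\mathcal R(\widehat g_n)\ge\mathbb E\mathcal R(g_0)-O(n^{-2})$. Subtract the expected Bayes risk. $\square$

First let $p=0$. By (3) and Lemma 4, every $\mathcal L_s$ has the form required in Theorem 1 for large $n$. (Off the support of the features, set $\eta=g_{M_s}$.)

Let $g_0$ connect exactly the same-side pairs. Since $p_0<1/2$, Lemma 5 allows us to apply Lemma 7 with $G'=G_\emptyset$. On a cross pair with $w=Zs$ and $\langle v(u),y\rangle=0$, we have $\eta=1$ and $g_0=0$. Lemmas 2(i) and 3(i) thus give, for every $s$,
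$$\Lambda(g_0)\ge\frac12\cdot\frac{(3K^3)^{-d}}{150K^4}\cdot(kP)^{-3}=\exp(-O(r\log r)).$$
Since $r\log r=o((\log n)^\gamma)$ and $\gamma<1$, Lemma 7 provides an $s$ for which
$$\mathbb E\,\Lambda(\widehat g_n)\ge\exp\big(-o((\log n)^\gamma)\big).$$

For general $p$, replace $\eta$ by $p+(1-2p)\eta$. This amounts to flipping each edge independently with probability $p$, and it multiplies every excess risk by $1-2p$. An efficient learner preceded by these flips is still efficient. The case $p=0$ therefore gives the result. $\square$

### A.6 Proof of Theorem 6

**Part (i).** Put $f(x)=2\eta(x,0)-1$ and $\tau=4\sqrt{\log n/n}$, and let $g_M$ be Bayes optimal. For each non-anchor node $i$, let $\widehat f_i$ be the average of $2e_{i,j}-1$ over the anchors $j$. Use linear programming to find a symmetric matrix $\widehat M$ such that
$$X_i^T\widehat MX_i\le1\ \text{ whenever }\widehat f_i>\tau,\qquad X_i^T\widehat MX_i>1\ \text{ whenever }\widehat f_i<-\tau .$$
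Output $g_{\widehat M}$. If there are no anchors or no solution, output the zero rule.

By Hoeffding's inequality, with probability $1-O(1/n)$ there are at least $n/4$ anchors and $|\widehat f_i-f(X_i)|\le\tau$ for all non-anchors $i$. On this event, $M$ is feasible, and no training node lies in
$$\{x\ne0:\ |f(x)|>2\tau,\ g_{\widehat M}(x,0)\ne g_M(x,0)\}.$$
As $\widehat M$ varies, these sets form a class of VC-dimension at most $q^2+1$. By the $\epsilon$-net theorem (Blumer et al., 1989), with probability at least $1-1/n$, every set in the class that misses the sample has $\mu$-measure $O(q^2\log n/n)$. Consequently,
$$\mathbb E\,\Lambda(\widehat g_n)\le O(q^2\log n/n)+\int_{x\ne0}|f|\,\mathbb I\{|f|\le2\tau\}\,d\mu,$$
which proves both claims.

**Part (ii).** We use moment matching, a classical device for lower bounds (see Cai and Low, 2011). Set
$$k=\lfloor n^{\gamma/50}\rfloor,\qquad \delta=n^{-(1+\gamma)/2},\qquad m=\lceil6/\gamma\rceil .$$
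Apply Lemma 2 with $r=k$ and $\ell=1$, so that $v(u)=u$ and $P=Q\le2k^5$.

For $\phi\in[0,1]$, let $\rho_\phi$ be the law with mass $\phi$ at $1$ and mass $(1-\phi)/(m+1)$ at each of $0,-1,\dots,-m$. Define
$$\rho'_\phi(-j)=\frac{1-\phi}{m+1}+\phi\,(-1)^j\binom{m+1}{j+1},\qquad 0\le j\le m .$$
Every polynomial $F$ of degree at most $m$ has a vanishing finite difference of order $m+1$, that is,
$$F(1)=\sum_{j=0}^m(-1)^j\binom{m+1}{j+1}F(-j).$$
So $\rho_\phi$ and $\rho'_\phi$ have the same moments of orders $0,\dots,m$. For $\phi\le1/k$ and large $n$, $\rho'_\phi$ is nonnegative, hence a probability law on the nonpositive integers.

*The distribution.* Draw $u\sim\chi_k^{\otimes k}$. A non-anchor node has feature $x=(y,\iota)$, where $y\sim\nu$ and the tag $\iota$ is independent and uniform on $\{1,\dots,n^4\}$. Choose once and for all a function $h$ as follows. If $\langle u,y\rangle=0$, set $h(x)=1$. Otherwise draw $h(x)\sim\rho'_{\phi_u(y)}$, independently over $x$. Put
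$$\eta(x,0)=\frac{1+\delta h(x)}2 .$$
For every choice of $(u,h)$, the rule $g_M$ with $M=2(u,0)(u,0)^T$ is Bayes optimal. The zero rule $g_0$ has
$$\Lambda(g_0)=\frac\delta2\,\nu\{\langle u,y\rangle=0\}\ge\frac{\delta}{16k^{18}}\ge\frac{n^{-1/2-0.86\gamma}}{16}. \tag{6}$$
Let $G$ be the resulting graph on $n+2$ nodes. We transform it in three steps.

*Step 1.* The tags are distinct except with probability $O(n^{-2})$. At this cost in total variation, we may draw the values $h_i=h(X_i)$ independently over the non-anchor nodes, given $u$ and the features.

*Step 2.* Replace the law of each $h_i$ by $\rho_{\phi_u(y_i)}$. This changes nothing when $\langle u,y_i\rangle=0$. Given $u$ and the features, consider the signs $\epsilon_j=2e_{i,j}-1$ of the edges from $i$ to the anchors. Their density with respect to the uniform law is
$$\mathbb E_{h_i}\prod_j(1+\delta h_i\epsilon_j)=\sum_{A}\delta^{|A|}\,\mathbb E[h_i^{|A|}]\prod_{j\in A}\epsilon_j,$$
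where $A$ ranges over sets of anchors. The terms with $|A|\le m$ are unchanged. By orthogonality, the squared $L^2$ distance between the old and new densities is at most
$$4\sum_{l>m}\big((n+2)\delta^2m^2\big)^l=O(n^{-\gamma(m+1)})=O(n^{-6}).$$
Each node thus contributes $O(n^{-3})$ in total variation. The nodes' edge vectors are conditionally independent, so this step costs $O(n^{-2})$.

*Step 3.* Drawing $h_i\sim\rho_{\phi_u(y_i)}$ is the same as drawing $\xi_i\sim Ber(\phi_u(y_i))$ and then $h_i\sim\rho_{\xi_i}$. The graph is now generated from the pairs $(y_i,\xi_i)$ by a random circuit of polynomial size that does not use $u$. Replace the $\xi_i$ by independent $Ber(p_0)$ bits, and call the result $G'$. Since $n=k^{O(1)}$, Assumption 1 and Lemma 2(ii) bound the advantage of any polynomial-size test in this step by $O(n^{-2})$.

In $G'$, the $h_i$ are i.i.d. and independent of the features, with mean $p_0-(1-p_0)m/2<0$. Given the features and the training edges, $e_{n+1,n+2}$ therefore has mean at most $1/2$. Lemma 7 and (6) now provide a choice of $(u,h)$ for which
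$$\mathbb E\,\Lambda(\widehat g_n)\ge\frac{n^{-1/2-0.86\gamma}}{16}-O(n^{-2})\ge n^{-1/2-\gamma}$$
for all large $n$. $\square$
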